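\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\fv}{\mathbf f}\newcommand{\gv}{\mathbf g}
\newcommand{\xv}{\mathbf x}\newcommand{\yv}{\mathbf y}
\newcommand{\uv}{\mathbf u}\newcommand{\ev}{\mathbf e}
\newcommand{\Am}{\mathbf A}\newcommand{\Bm}{\mathbf B}
\newcommand{\Fm}{\mathbf F}\newcommand{\Gm}{\mathbf G}
\newcommand{\Hm}{\mathbf H}\newcommand{\Id}{\mathbf I}
\newcommand{\Jm}{\mathbf J}\newcommand{\Km}{\mathbf K}
\newcommand{\Mm}{\mathbf M}\newcommand{\Pm}{\mathbf P}
\newcommand{\Rm}{\mathbf R}\newcommand{\Sm}{\mathbf S}
\newcommand{\Tm}{\mathbf T}\newcommand{\Xm}{\mathbf X}
\newcommand{\Sc}{\mathcal S}\newcommand{\Tc}{\mathcal T}
\newcommand{\Vc}{\mathcal V}\newcommand{\Zc}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

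\title{Sharp Worst-Case Locality of Guided Signal Reconstruction on Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guided reconstruction of a bandlimited graph signal uses the projector onto the band, which is a global operator. We determine how local the reconstruction can be. Write the eigenvalues of the normalized Laplacian as $1-\cos t$. Let the signal occupy the band $t\le a$, and let the vertex sampling be stable, with a fixed angle $\theta\in(0,\pi/2)$, on a wider band $t\le b$, where $0<a<b<\pi/2$. If each vertex uses only the samples within $N$ edges, then the best relative error, in the worst case over weighted graphs, is $\exp(-(\pi/2+o(1))(b-a)N/\log N)$. The classical exponential locality of oversampled reconstruction therefore fails on graphs, by exactly a logarithm in the exponent. The rate is attained by a stable, linear, sample consistent method that uses no eigenvectors. The lower bound covers nonlinear methods that know the graph, and holds on weighted graphs with boundedly many neighbors per vertex. For $\theta\ge\pi/4$ and high accuracy, the dependence of the necessary radius on $\theta$ is also found, up to factors depending on $a$ and $b$.
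\end{abstract}

\section{Introduction}

Every sample of a bandlimited signal may influence every reconstructed value. On the real line, oversampling removes this difficulty: the $N$ nearest uniform samples determine a value with an error exponentially small in $N$. For signals on graphs, the radius of the neighborhood used by a reconstruction is a basic measure of its cost. It bounds from below both the number of communication rounds in a network and the number of multiplications by the Laplacian in an iterative solver.

Knyazev, Gadde, Mansour, and Tian~\cite{KGMT} develop a frame-less reconstruction theory based on two orthogonal projectors, one onto a sampling subspace and one onto a guiding subspace. An angle between the subspaces controls stability, accuracy, and the number of conjugate gradient (CG) steps. For bandlimited graph signals, the guiding projector is an ideal low-pass filter, so that a single step already involves the whole graph. The possibility of using an approximate filter is noted in~\cite{KGMT}, and its analysis is left open.

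We ask how accurate a reconstruction of a given radius can be, whatever filters and iterations it uses.

\subsection{Notation}
Let $G$ be a finite undirected graph with positive edge weights $w_{ij}$, without loops or isolated vertices. Put $d_i=\sum_jw_{ij}$ and $\Am=(w_{ij}/\sqrt{d_id_j})$, so that $\Id-\Am$ is the normalized Laplacian. Distances in $G$ count edges. Signals are real, vector norms are Euclidean, and matrix norms are spectral.

An eigenvector of $\Am$ with eigenvalue $\cos t$, $t\in[0,\pi]$, has \emph{frequency} $t$. The guiding subspace $\Tc_a$ is spanned by the eigenvectors of frequency at most $a$. It is the Paley--Wiener space of bandwidth $1-\cos a$. The sampling subspace $\Sc$ consists of the signals supported on the sampled vertices. The corresponding orthoprojectors are $\Tm_a$ and $\Sm$, with complements $\Tm_a^\perp$ and $\Sm^\perp$. The sign $\dagger$ denotes the pseudoinverse.

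The signals in $\Tc_a$ are \emph{oversampled} if, for some $b>a$ and $\theta\in(0,\pi/2)$,
\begin{equation}\label{eq:stable}
\|\Sm\gv\|\ge\cos\theta\,\|\gv\|\quad\text{for all }\gv\in\Tc_b.
\end{equation}
We write $\delta=b-a$ and $c=\cos\theta$. Condition~\eqref{eq:stable} is equivalent to $\|\Tm_b\Sm^\perp\|\le\sin\theta$, and hence to
\begin{equation}\label{eq:dual}
\|\Tm_b^\perp\xv\|\ge c\|\xv\|\quad\text{for all }\xv\in\Sc^\perp.
\end{equation}
No spectral gap is assumed.

\subsection{Prior work}
Exponential truncation error bounds for uniform oversampling on the line go back to Helms and Thomas~\cite{HT}. Optimal recovery from such localized samples is studied in~\cite{MXZ}, and sharp rates are given in~\cite{HZ}. The classical upper bounds multiply the signal by a window whose spectrum fits into the guard band. This argument is unavailable on a general graph, where a product of bandlimited signals need not be bandlimited.

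Sampling in Paley--Wiener spaces on graphs originates in~\cite{Pes}. Narang et al.~\cite{Nar} localize alternating projections by a Chebyshev approximation of the ideal filter, without bounding the resulting error. Puy et al.~\cite{Puy} analyze a decoder penalized by a polynomial in the Laplacian. Cheng, Jiang, and Sun~\cite{CJS} obtain distributed algorithms on graphs of polynomial growth, assuming off-diagonal decay of the sensing matrix.

These tools give the following baseline for a small relative error $\eps$. A polynomial filter of degree $O(\delta^{-1}\log(1/\eps))$ is applied in each of $O(c^{-1}\log(1/\eps))$ CG or Chebyshev steps. The radius is then of order $\log^2(1/\eps)$, which corresponds to an error $\exp(-\mathrm{const}\sqrt N)$. We know of no better published bound under~\eqref{eq:stable} alone, and of no result excluding an exponential rate.

Several ideas used below come from other subjects. Double exponential decay produces $N/\log N$ rates in quadrature~\cite{TM}. Inversion through an integral of a unitary group is used in~\cite{CKS}. Our estimate for that group is of Lieb--Robinson type~\cite{LR}, and related devices handle unequal query costs in quantum algorithms~\cite{BJY,Low}. Our lower bound is motivated by the logarithmic eigenvalue shifts of nearly Hermitian matrices~\cite{Kah} and by superoscillations~\cite{FK}.

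\subsection{Main contributions}
For $0<a<b<\pi/2$, we find the asymptotics of the logarithm of the worst-case error on weighted graphs, including the leading constant (Theorem~\ref{thm:main}). The optimal radius is
\[
\frac{2+o(1)}{\pi(b-a)}\,\log\frac1\eps\,\log\log\frac1\eps,
\]
for every fixed $\theta\in(0,\pi/2)$. For $\theta\ge\pi/4$ and $\eps$ small relative to $\cos\theta$, we show that the CG factor $1/\cos\theta$ is necessary and that it is added to $\log\log(1/\eps)$.

The optimal method also handles noise and signals outside the band (Theorem~\ref{thm:upper}). It may exchange long messages between vertices. For fixed $a,b,\theta$, a second method uses only $O(\log(1/\eps)(\log\log(1/\eps))^2)$ products of $\Am$ with a vector (Proposition~\ref{prop:iter}).

\section{Reconstruction Radius}

\begin{definition}
A reconstruction method for $(G,\Sm)$ is any map $R$ from samples to signals. It has \emph{radius} $N$ if its output at each vertex depends only on the samples within distance $N$ of that vertex. We set
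\[
E_N=\sup_{(G,\Sm)}\ \inf_R\ \sup_{\fv\in\Tc_a,\ \|\fv\|\le1}\|R(\Sm\fv)-\fv\|,
\]
where $(G,\Sm)$ satisfies~\eqref{eq:stable} and $R$ has radius $N$. The least $N$ with $E_N\le\eps$ is denoted by $N(\eps)$.
\end{definition}

The method may be nonlinear or unstable, and it may depend on the entire graph and sampling set. Our main result, proved in Sec.~\ref{sec:proof}, is as follows.

\begin{theorem}\label{thm:main}
Let $0<a<b<\pi/2$. For every $\theta\in(0,\pi/2)$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac{\log N}{N}\log\frac1{E_N}=\frac\pi2(b-a).
\end{equation}
Moreover, there are $C,\eps_0>0$, depending only on $a$ and $b$, such that for $\pi/4\le\theta<\pi/2$ and $0<\eps\le\eps_0\cos\theta$,
\begin{equation}\label{eq:uniform}
\frac1C\le\frac{N(\eps)}{\log\frac1\eps\left(\frac1{\cos\theta}+\log\log\frac1\eps\right)}\le C.
\end{equation}
\end{theorem}

We say that an operator has \emph{degree} at most $N$ if it is a linear combination of products of $\Id$, $\Sm$, and $\Am$, each with at most $N$ factors $\Am$. Such an operator has radius $N$. We seek an operator $\Rm_N$ of this kind that meets the requirements of~\cite{KGMT}: it is sample consistent, $\Sm\Rm_N=\Sm$, sample sufficient, $\Rm_N\Sm=\Rm_N$, and stable. Exact recovery of $\Tc_a$ is relaxed to recovery with relative error $\eps$.

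\section{Proposed Reconstruction Method}

In this section and the next, $0<a<b<\pi$. The arguments apply to any self-adjoint contraction $\Am$ and any orthoprojector $\Sm$ on a real Hilbert space, with $\Tm_a$ the spectral projector of $\Am$ for $[\cos a,1]$. We write $C_\gamma$ for constants depending only on a parameter $\gamma\in(0,1/2]$.

\subsection{Guiding filter}
We smooth the ideal high-pass response with a double exponential kernel. The decay rate of the Chebyshev coefficients then deteriorates very slowly as the attenuation increases.

\begin{lemma}\label{lem:filter}
There is $Q=Q(\gamma)\ge4$ such that, for every $\Lambda\ge1$, some function $p(t)=\sum_{k\ge0}p_k\cos kt$ satisfies $0\le p\le1$,
\[
p\le e^{-\Lambda}\text{ on }[0,a],\qquad p\ge1-\gamma\text{ on }[b,\pi],
\]
and
\begin{equation}\label{eq:speed}
|p_0|+\sum_{k\ge1}ke^{\eta k}|p_k|\le\frac{C_\gamma}\delta,\qquad
\eta=\frac{\pi(1-\gamma)^2\delta}{2\log(Q\Lambda)}.
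\end{equation}
\end{lemma}
\begin{proof}
Put $\Delta=\gamma\delta/3$, $\beta=b-2\Delta$, and $\sigma=(1-\gamma)\delta/\log(Q\Lambda)$. Let $Z$ be a random variable with density proportional to $e^{-\cosh z}$. Since $\cosh(z+s)\ge\cosh z+\cosh s-1$ for $z,s\ge0$,
\begin{equation}\label{eq:tail}
\Pr(|Z|\ge z)\le e^{1-\cosh z}.
\end{equation}
Let $X$ be the sum of $\sigma Z$ and two variables uniform on $[-\Delta/2,\Delta/2]$, all independent. Define
\[
p(t)=\Pr\bigl(\operatorname{dist}(t+X,2\pi\mathbb Z)>\beta\bigr).
\]
For $t\in[0,a]$, the event forces $\sigma|Z|>\delta-3\Delta=\sigma\log(Q\Lambda)$. Hence $p(t)\le e^{1-Q\Lambda/2}\le e^{-\Lambda}$. For $t\in[b,\pi]$, its failure forces $|Z|\ge\Delta/\sigma\ge(\gamma/3)\log Q$. By~\eqref{eq:tail}, this has probability at most $\gamma$ if $Q$ is large enough.

The cosine coefficients are $p_0=1-\beta/\pi$ and
\[
p_k=-\frac{2\sin k\beta}{\pi k}\left(\frac{\sin(k\Delta/2)}{k\Delta/2}\right)^2\mathbb E\,e^{ik\sigma Z}.
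\]
We have $|e^{-\cosh(x+iy)}|=e^{-\cosh x\cos y}$, so the integral defining the expectation can be moved to the line $y=(1-\gamma)\pi/2$. This gives $|\mathbb E\,e^{ik\sigma Z}|\le C_\gamma e^{-\eta k}$. Now~\eqref{eq:speed} follows from $\sum_{k\ge1}\min\{1,4/(k\Delta)^2\}\le4/\Delta$.
\end{proof}

\subsection{Localization of the consistent reconstruction}
Let a self-adjoint filter $\Pm$ satisfy
\begin{equation}\label{eq:P}
\|\Pm\|\le1,\qquad\|\Pm\xv\|\ge\nu\|\xv\|\text{ on }\Sc^\perp,
\end{equation}
where $0<\nu\le1$. Put $\Bm=\Pm\Sm^\perp$. The minimizer of $\|\Pm\hat\fv\|$ subject to $\Sm\hat\fv=\Sm\fv$ is $\hat\fv=\Rm\fv$, where
\begin{equation}\label{eq:R}
\Rm=\Sm-\Bm^\dagger\Pm\Sm,\qquad\Id-\Rm=\Bm^\dagger\Pm.
\end{equation}
The second identity holds because $\Bm^\dagger\Bm=\Sm^\perp$. For $\Pm=\Tm_a^\perp$, this is the consistent reconstruction of~\cite{KGMT}.

An iterative solver pays for the full degree of the truncated filter at every step. The next theorem replaces this product of costs by a sum.

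\begin{theorem}\label{thm:local}
Let $\Pm=\sum_{k\ge0}\Pm_k$ satisfy~\eqref{eq:P}, where $\Pm_k$ is a real polynomial in $\Am$ of degree at most $k$ and $\|\Pm_k\|\le h_k$. Suppose that $\eta>0$ and
\[
v=h_0+\sum_{k\ge1}ke^{\eta k}h_k<\infty.
\]
For integers $m\ge1$ and $N\ge0$, put $\tau_0=em/\nu$. There is $\Xm$ of degree at most $N$ such that $\Rm_N=\Sm-\Sm^\perp\Xm\Sm$ satisfies
\begin{equation}\label{eq:local}
\|\Rm_N-\Rm\|\le\frac{e^{-m}}\nu+\frac{\tau_0v}\eta\,e^{-\eta(N-3\tau_0v)}.
\end{equation}
The scalar coefficients of $\Xm$ depend only on the polynomials and on $h_k,\eta,\nu,m,N$.
\end{theorem}
\begin{proof}
We complexify the space and set
\[
\Hm_k=\begin{pmatrix}0&\Pm_k\Sm^\perp\\ \Sm^\perp\Pm_k&0\end{pmatrix},\qquad\Hm=\sum_k\Hm_k.
\]
The nonzero spectrum of the self-adjoint operator $\Hm$ lies outside $(-\nu,\nu)$. The lower left block of its pseudoinverse is $[\Hm^\dagger]_{21}=\Bm^\dagger$.

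Let $Y$ be a sum of $m$ independent variables uniform on $[-e/\nu,e/\nu]$, so that $|Y|\le\tau_0$. Put
\[
\phi(x)=\mathbb E\int_0^{|Y|}\sin(\tau x)\,d\tau=\frac{1-\mathbb E\cos(xY)}x.
\]
We have $\phi(0)=0$, and $|\mathbb E\cos(xY)|\le e^{-m}$ for $|x|\ge\nu$. Therefore
\begin{equation}\label{eq:phi}
\|\phi(\Hm)-\Hm^\dagger\|\le e^{-m}/\nu.
\end{equation}

We keep track of the degree with a complex variable $\zeta$. Define
\begin{multline*}
\Gm(\zeta)=i\Hm_0+\sum_{k\ge1/\eta}i\zeta^k\Hm_k\\
+\sum_{1\le k<1/\eta}\left(i(2\zeta^k-\zeta^{2k})\Hm_k-2h_k(1-\zeta^k)\Id\right).
\end{multline*}
The series converges absolutely for $|\zeta|\le e^\eta$, and $\Gm(1)=i\Hm$. Let $|\zeta|=e^\eta$. The self-adjoint part of a term with $k\ge1/\eta$ is at most $h_ke^{\eta k}\le\eta ke^{\eta k}h_k$. For $1\le k<1/\eta$, write $z=\zeta^k$ and $2z-z^2=1-(1-z)^2$. The self-adjoint part of that term is at most
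\begin{align*}
h_k\bigl(|1-z|^2-2\operatorname{Re}(1-z)\bigr)&=h_k(e^{2\eta k}-1)\\
&\le3\eta ke^{\eta k}h_k.
\end{align*}
Thus the self-adjoint part of $\Gm(\zeta)$ is at most $3\eta v$, and $\|e^{\tau\Gm(\zeta)}\|\le e^{3\tau\eta v}$ for $\tau\ge0$.

Consider the power series
\[
\Fm(\zeta)=-i\left(\mathbb E\int_0^{|Y|}[e^{\tau\Gm(\zeta)}]_{21}\,d\tau\right)\sum_{k\ge0}\zeta^k\Pm_k,
\]
with coefficients $\Fm_k$. The blocks of the coefficient of $\zeta^k$ in any power of $\Gm(\zeta)$ have degree at most $k$. Since $\Sm^2=\Sm$, there are only finitely many products of degree at most $k$. Hence $\Fm_k$ has degree at most $k$, and its scalar coefficients can be computed with $\Am$ and $\Sm$ treated as symbols. Cauchy's estimate gives
\[
\|\Fm_k\|\le\tau_0v\,e^{3\tau_0\eta v}e^{-\eta k}.
\]
As $\cos(\tau\Hm)$ is block diagonal, $\Fm(1)=[\phi(\Hm)]_{21}\Pm$. By~\eqref{eq:phi} and $\sum_{k>N}e^{-\eta k}\le e^{-\eta N}/\eta$, the sum $\sum_{k\le N}\Fm_k$ approximates $\Bm^\dagger\Pm$ within the right-hand side of~\eqref{eq:local}. We let $\Xm$ be this sum with its scalar coefficients replaced by their real parts. This does not increase the error, because $\Bm^\dagger\Pm$ is real.
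\end{proof}

\section{Stability and Reconstruction Error Bounds}

Combining the filter with the localization gives the optimal method.

\begin{theorem}\label{thm:upper}
Let $0<a<b<\pi$, $0<\gamma\le1/2$, $0<\eps<1$, and $\Lambda=\log(100/(\eps c\delta^2))$. For every integer
\begin{equation}\label{eq:N}
N\ge\frac{2\Lambda\log\Lambda}{\pi(1-\gamma)^2\delta}+C_\gamma\frac{\Lambda}{c\delta},
\end{equation}
there is a sample consistent and sample sufficient operator $\Rm_N$ of degree at most $N$, with coefficients independent of $\Am$ and $\Sm$, with the following property. Whenever~\eqref{eq:stable} holds,
\begin{equation}\label{eq:err}
\|\Rm_N\fv-\fv\|\le\eps\|\fv\|+\frac{\|\Tm_a^\perp\fv\|}{(1-\gamma)\cos\theta}
\end{equation}
for every signal $\fv$, and $\|\Rm_N\|\le\eps+1/((1-\gamma)\cos\theta)$.
\end{theorem}
\begin{proof}
Note that $\Lambda>2$. Take $p$ and $\eta$ from Lemma~\ref{lem:filter}. Let $\Pm_k=p_k\cos(k\arccos\Am)$, a multiple of a Chebyshev polynomial, and let $h_k=|p_k|$. By~\eqref{eq:dual}, condition~\eqref{eq:P} holds with $\nu=(1-\gamma)c$. Also $e^{-\Lambda}/\nu\le\eps/5$, so~\eqref{eq:R} gives
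\begin{equation}\label{eq:exact}
\|\Rm\fv-\fv\|\le\frac{\|\Pm\fv\|}\nu\le\frac\eps5\|\fv\|+\frac{\|\Tm_a^\perp\fv\|}\nu.
\end{equation}
If $\Sm\ne\Id$, the block form of $\Rm$ on $\Sc\oplus\Sc^\perp$ gives
\[
\|\Rm\|^2\le1+\|\Bm^\dagger\Pm\Sm\|^2=\|\Id-\Rm\|^2\le\nu^{-2}.
\]
If $\Sm=\Id$, then $\Rm=\Id$, and again $\|\Rm\|\le1/\nu$.

Apply Theorem~\ref{thm:local} with $m=\lceil\Lambda\rceil$. The first term in~\eqref{eq:local} is at most $\eps/5$. The second is at most $\eps/2$ when
\begin{equation}\label{eq:need}
N\ge3\tau_0v+\frac1\eta\log\frac{2\tau_0v}{\eta\eps}.
\end{equation}
Here $\tau_0\le9\Lambda/c$, $v\le C_\gamma/\delta$, and $1/\eta\le C_\gamma\Lambda/\delta$. The logarithm in~\eqref{eq:need} is therefore at most $\Lambda+2\log\Lambda+C_\gamma$. Inserting the value of $\eta$ shows that~\eqref{eq:N}, with a suitable constant, implies~\eqref{eq:need}. Thus $\|\Rm_N-\Rm\|\le7\eps/10$, and both claims follow.
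\end{proof}

The second term in~\eqref{eq:err} has the form of the error bound for the exact guiding projector in~\cite{KGMT}, with the angle measured on the wider band. The bound on $\|\Rm_N\|$ controls the amplification of noise in the samples.

If $G$ has no frequencies in $(a,b]$, then $\Tm_a^\perp$ is itself a sum of polynomials $\Pm_k$ with exponentially decaying norms. Theorem~\ref{thm:local} then applies with $\eta$ independent of $\eps$ and gives radius $O(\log(1/\eps))$. We show next that without such a gap the factor $\log\Lambda$ in~\eqref{eq:N} is necessary.

\section{Lower Bounds for Bandlimited Graph Signals}

Throughout this section, $0<a<b<\pi/2$. We construct bandlimited signals whose samples vanish exactly on a large neighborhood, although the signals do not.

\subsection{From matrices to graphs}
It is convenient to allow signed entries and loops at first. We write $|\Mm|$ for the entrywise absolute value of a matrix, and $\Tm_b(\Mm)$ for its spectral projector for $[\cos b,\infty)$.

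\begin{lemma}\label{lem:graph}
Let $\Mm$ be a real symmetric matrix indexed by a finite set $\Vc$, and let $\Sm$ be a coordinate projector. Suppose that $\||\Mm|\|<1$ and
\begin{equation}\label{eq:both}
\|\Tm_b(\Mm')\Sm^\perp\|<\sin\theta\quad\text{for }\Mm'=\Mm,\ |\Mm|.
\end{equation}
Let $\fv\ne0$ be a combination of eigenvectors of $\Mm$ with eigenvalues at least $\cos a$. Let $\Zc\subset\Vc$ be at distance more than $N$ from the support of $\Sm\fv$ in the graph of nonzero entries of $\Mm$. Then
\[
E_N\ge\|\fv|_\Zc\|/\|\fv\|.
\]
The bound is realized on a graph with $6|\Vc|$ vertices, whose number of neighbors per vertex is bounded in terms of the number of nonzero entries per row of $\Mm$.
\end{lemma}
\begin{proof}
We remove the signs by a double cover, as in~\cite{BL}, and add a third copy of $\Vc$ for normalization. Put $\Mm_\pm=(|\Mm|\pm\Mm)/2$ and $\yv=(\Id-|\Mm|)^{-1}\mathbf 1$, which is a positive vector. For small $s>0$, the matrix
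\[
\Am_s=\begin{pmatrix}\Mm_+&\Mm_-&s\Id\\ \Mm_-&\Mm_+&s\Id\\ s\Id&s\Id&\Id-2s^2\operatorname{diag}\yv\end{pmatrix}
\]
has nonnegative entries and fixes the positive vector $(\yv,\yv,\mathbf 1/s)$. On vectors $(\xv,-\xv,0)$ it acts as $\Mm$, so $(\fv,-\fv,0)$ is bandlimited. We sample the first two copies according to $\Sm$, and the third copy entirely.

At $s=0$, taking sums and differences of the first two copies turns the matrix into $|\Mm|\oplus\Mm\oplus\Id$ and preserves the sampling projector. Hence the strict angle bound holds at $s=0$. Choose $\lambda<\cos b$ such that this matrix has no eigenvalue in $[\lambda,\cos b)$. The spectral projector of $\Am_s$ for $(\lambda,\infty)$ is continuous at $s=0$ and dominates $\Tm_b(\Am_s)$. Thus~\eqref{eq:stable} holds for a small $s>0$.

To remove loops, replace each vertex by two clones. Replace each off-diagonal entry by four entries of half its size, and move each diagonal entry to the edge between the two clones. The new matrix $\Am$ acts as $\Am_s$ on vectors that are equal on clones. On their orthogonal complement it is diagonal and nonpositive. Since $\cos b>0$, both bandlimitedness and~\eqref{eq:stable} are preserved. If $\gv$ is the positive fixed vector of $\Am$, the weights $w_{ij}=A_{ij}g_ig_j$ give $d_i=g_i^2$. So $\Id-\Am$ is their normalized Laplacian.

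The natural map from this graph to $\Vc$ does not increase distances. A method of radius $N$ therefore returns the same values on the copies of $\Zc$ for the lifted signal and for its negative. For one of the two, its relative error is at least $\|\fv|_\Zc\|/\|\fv\|$.
\end{proof}

The same lower bound applies to a method that uses global inner products, such as CG, if its output is a linear combination of vectors obtained from $\Sm\fv$ by diagonal operators and at most $N$ multiplications by $\Am$. Indeed, such an output vanishes on the copies of $\Zc$.

\subsection{Extrapolation in frequency}
The next lemma imitates a frequency outside the band by $n$ frequencies inside it. In a strip of half-width $\eta$, it uses roughly $e^{\pi\delta/(2\eta)}$ of them. We can afford nearly $N$ frequencies, which leads to $\eta\approx\pi\delta/(2\log N)$.

\begin{lemma}\label{lem:extra}
Let $N\ge3$, and let $t_1<\dots<t_n<t_*$, with $t_{j+1}-t_j\ge\pi/N$. Let $0<\sigma\le\min\{1,(t_*-t_n)/2\}$ and $\eta=\pi\sigma/2$. There are real $\alpha_j$ with $|\alpha_j|\le N^{n-1}$ such that
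\[
\Bigl|\phi(t_*)-\sum_j\alpha_j\phi(t_j)\Bigr|\le\exp\bigl(-2ne^{-(t_*-t_1)/\sigma}\bigr)
\]
for every entire function $\phi$ with $|\phi|\le1$ on $|\operatorname{Im}t|\le\eta$.
\end{lemma}
\begin{proof}
Put $\Phi(t)=\prod_j\coth((t-t_j)/(2\sigma))$, and integrate
\[
\frac{\Phi(t)\phi(t)}{\sigma\sinh((t-t_*)/\sigma)}
\]
around the strip. The integrand decays at both ends. On the boundary lines, $|\Phi|=1$ and the denominator has modulus $\sigma\cosh((\operatorname{Re}t-t_*)/\sigma)$. Since $\int_{\mathbb R}dx/\cosh x=\pi$, the sum of the residues has modulus at most one.

The poles in the strip are $t_*,t_1,\dots,t_n$. The sum of the residues is $\Phi(t_*)(\phi(t_*)-\sum_j\alpha_j\phi(t_j))$, where
\[
\alpha_j=\frac{2\prod_{i\ne j}\coth((t_j-t_i)/(2\sigma))}{\Phi(t_*)\sinh((t_*-t_j)/\sigma)}.
\]
The error bound follows from $\log\coth(x/2)\ge2e^{-x}$ for $x>0$. Each $\coth$ in the numerator has modulus at most $1+2N/\pi\le N$, and the denominator exceeds $2$. This bounds $\alpha_j$.
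\end{proof}

\subsection{A signal hidden from nearby samples}
\begin{theorem}\label{thm:lower}
For fixed $0<a<b<\pi/2$ and $0<\theta<\pi/2$,
\[
E_N\ge\exp\left(-\Bigl(\frac\pi2+o(1)\Bigr)\frac{\delta N}{\log N}\right),\quad N\to\infty.
\]
The bound is realized on weighted graphs with $O(N^2)$ vertices and an absolutely bounded number of neighbors per vertex.
\end{theorem}

The unsampled vertices will form a chain of trees, each resonating at a frequency just above $b$. Weakly attached paths drive the trees at frequencies inside the band. By Lemma~\ref{lem:extra}, a suitable superposition nearly cancels on the paths and survives on the trees.

\begin{proof}
Let $N$ be large. Implicit constants may depend on $a$ and $b$. Put $L=N+1$ and $n=\lfloor N/\log^3N\rfloor$. Let $t_1<\dots<t_n$ be the $n$ largest multiples of $\pi/N$ not exceeding $a$, and let $t_*=b+1/N$. Set $\lambda_j=\cos t_j$, $\lambda_*=\cos t_*$, and
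\[
\sigma=\frac{t_*-t_1}{\log(n/\log^2N)},\qquad\eta=\frac{\pi\sigma}2,\qquad r=e^{-\eta}.
\]
Then $t_1\ge a/2$ and $\eta=(\pi\delta/2+o(1))/\log N$. Lemma~\ref{lem:extra} applies, and its error bound equals $\rho=e^{-2\log^2N}$, which is smaller than any fixed power of $1/N$.

\emph{Step 1: the trees.}
Let $d=\lceil\log_2N\rceil$. The Appendix gives a weighted binary tree with $2^d$ leaves and a nonnegative matrix $\Am_\Gamma$ of norm $\lambda_*$. It also gives a vector polynomial $\uv(\lambda)$ and a scalar polynomial $q(\lambda)$ such that
\begin{equation}\label{eq:tree}
(\lambda\Id-\Am_\Gamma)\uv(\lambda)=q(\lambda)\ev,\qquad q(\lambda_*)=0,
\end{equation}
where $\ev$ is the indicator of the root. The vector $\uv(\lambda)$ equals $2^{-d/2}$ on every leaf. Both $\|\uv(\lambda)\|$ and $|q(\lambda)|$ are at most $N^{O(1)}$ for complex $|\lambda|\le2$.

Let $u_\circ(\lambda)$ be the value at the root. By~\eqref{eq:tree}, $u_\circ(\lambda_j)/q(\lambda_j)=\langle\ev,(\lambda_j\Id-\Am_\Gamma)^{-1}\ev\rangle$. Consequently,
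\begin{equation}\label{eq:ratio}
\cos a-\cos b\le q(\lambda_j)/u_\circ(\lambda_j)\le2.
\end{equation}

\emph{Step 2: the matrix.}
Put $\kappa=N^{-3}$ and $\xi=N^{-8}$. We build a symmetric matrix $\Mm_1$ from three parts.
\begin{itemize}
\item There are $L$ copies $\Gamma_1,\dots,\Gamma_L$ of the tree.
\item For each $x=2,\dots,L$, there is a path with vertices $(x,k)$, $1\le k\le N-1$, and entries $1/2$ on its edges. The vertex $(x,1)$ is joined to the root of $\Gamma_x$ by the entry $\kappa$, and to the root of $\Gamma_{x-1}$ by the entry $-\kappa r$.
\item There are vertices $z_1,\dots,z_n$ with diagonal entries $\lambda_i-\xi$. The vertex $z_i$ is joined to the root of $\Gamma_1$ by an entry $\beta_i$.
\end{itemize}
Define $s_{L+1}=0$ and $s_x=r^x+rs_{x+1}$, so that $r^x\le s_x\le Lr^x$ for $1\le x\le L$. We choose the $\beta_i$ to satisfy
\begin{equation}\label{eq:closure}
\sum_{i=1}^n\frac{\beta_i^2}{\lambda_j-\lambda_i+\xi}=\frac{s_1}r\,\frac{q(\lambda_j)}{u_\circ(\lambda_j)},\quad1\le j\le n.
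\end{equation}
This is a linear system for the numbers $\beta_i^2/\xi$. The $\lambda_j$ are separated by at least $\pi\sin(a/2)/N$, so its matrix is $\Id+O(N^{-6})$ in the maximum row sum norm. By~\eqref{eq:ratio}, its right-hand sides lie in $[\cos a-\cos b,2L]$. The solution differs from them by $O(N^{-5})$ and is thus positive. Hence real $\beta_i$ exist, and $\sum_i\beta_i^2=O(N^{-6})$.

\emph{Step 3: exact eigenvectors.}
Define $\gv_j$ to equal $r^x\uv(\lambda_j)$ on $\Gamma_x$, and set
\begin{align*}
g_j(x,k)&=\frac{s_x}\kappa\,q(\lambda_j)\frac{\sin kt_j}{\sin t_j},\\
g_j(z_i)&=\frac{\beta_i\,r\,u_\circ(\lambda_j)}{\lambda_j-\lambda_i+\xi}.
\end{align*}
We check that $\Mm_1\gv_j=\lambda_j\gv_j$. The sine is an eigenvector of the path because $\sin Nt_j=0$, and the contributions of the two roots at $(x,1)$ cancel. At $z_i$ the equation holds by definition. On $\Gamma_x$, by~\eqref{eq:tree}, the outside neighbors must contribute $r^xq(\lambda_j)$ at the root. They contribute $(s_x-rs_{x+1})q(\lambda_j)$, which is this value. For $x=1$, the term $s_1q(\lambda_j)$ comes from the vertices $z_i$, by~\eqref{eq:closure}.

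Put $\gv=\sum_j\alpha_j\gv_j$. Since $\|\gv_j\|\le N^{O(1)}$,
\begin{equation}\label{eq:norm}
\|\gv\|\le N^{n+O(1)}.
\end{equation}
Lemma~\ref{lem:extra} with $\phi=1$ gives $\sum_j\alpha_j\ge1/2$. Therefore
\begin{equation}\label{eq:leaf}
\gv\ge r^x2^{-d/2}/2\quad\text{on each leaf of }\Gamma_x.
\end{equation}
The entire function $\phi(t)=q(\cos t)\sin kt/\sin t$ vanishes at $t_*$. It is bounded by $N^{O(1)}e^{\eta k}$ in the strip, because $\sin kt/\sin t$ is a sum of $k$ exponentials $e^{ilt}$ with $|l|<k$. Applying the lemma again, we obtain
\begin{equation}\label{eq:path}
|g(x,k)|\le N^{O(1)}\rho\,r^{x-k}.
\end{equation}

\emph{Step 4: making the samples vanish.}
Assign level $x$ to $\Gamma_x$, level $x-k$ to $(x,k)$, and level $0$ to the $z_i$. Nonzero entries connect only levels that differ by at most one. We make two orthogonal changes of coordinates, both preserving levels.

First, apply Householder tridiagonalization to the coordinates $z_i$, starting from the vector $(\beta_i)$. Their block becomes tridiagonal, and only its first coordinate is joined to the root of $\Gamma_1$, by an entry $O(N^{-3})$. The block is positive definite and has norm at most $\cos(a/2)$. We choose signs so that its entries are nonnegative. The number of nonzero entries in each row of the whole matrix is now absolutely bounded. Let $\Mm_0$ be the direct sum of this block, the trees, and the paths. It has nonnegative entries and norm $\cos(\pi/N)$.

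Second, pair each path vertex $(\ell+k,k)$ of level $\ell\ge1$ with the $k$th leaf of $\Gamma_\ell$. These pairs are disjoint. In each pair, rotate the two coordinates so that the signal becomes zero at the path vertex. By~\eqref{eq:leaf} and~\eqref{eq:path}, the rotation angles are at most $N^{O(1)}\rho\le N^{-3}$.

Denote the resulting matrix and signal by $\Mm$ and $\fv$, and sample every vertex outside the trees. Then $\fv$ is a combination of eigenvectors of $\Mm$ with eigenvalues $\lambda_j\ge\cos a$. Its nonzero samples all have level at most $0$, so they are at distance more than $N$ from $\Zc=\Gamma_L$.

\emph{Step 5: the angle and the error.}
The matrix $\Mm-\Mm_0$ has boundedly many nonzero entries per row, each of size $O(N^{-3})$. As $\Mm_0$ has nonnegative entries, $\|\Mm'-\Mm_0\|=O(N^{-3})$ for both $\Mm'=\Mm$ and $\Mm'=|\Mm|$. In particular,
\[
\||\Mm|\|\le\cos(\pi/N)+O(N^{-3})<1.
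\]
We verify~\eqref{eq:both} by the argument of Davis and Kahan~\cite{DK}. The projector $\Sm^\perp$ commutes with $\Mm_0$, and $\|\Sm^\perp\Mm_0\|=\lambda_*$. Thus $\Xm=\Tm_b(\Mm')\Sm^\perp$ satisfies
\[
\Mm'\Xm-\Xm\Mm_0=\Tm_b(\Mm')(\Mm'-\Mm_0)\Sm^\perp.
\]
The left side has norm at least $(\cos b-\lambda_*)\|\Xm\|$, and $\cos b-\lambda_*\ge(\sin b)/N$. Hence $\|\Xm\|=O(N^{-2})<\sin\theta$.

No path vertex has level $L$, so the rotations leave $\Gamma_L$ unchanged. By~\eqref{eq:leaf}, $\|\fv|_\Zc\|\ge r^L/2$. Lemma~\ref{lem:graph} and~\eqref{eq:norm} now give
\[
\log(1/E_N)\le\eta(N+1)+(n+O(1))\log N.
\]
Since $n\log N\le N/\log^2N$, this proves the theorem.
\end{proof}

\subsection{Large angles}
A simpler example shows that the term $1/\cos\theta$ in~\eqref{eq:uniform} is needed.

\begin{theorem}\label{thm:angle}
If $0<a<b<\pi/2$ and $0<c\le(1-\cos a)/40$, then for every $N\ge0$,
\[
E_N\ge\frac12\exp\left(-\frac{24c\delta N}{1-\cos a}\right).
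\]
\end{theorem}
\begin{proof}
Put $\kappa=(1-\cos a)/3$ and $r=1-4c\delta/\kappa$, so that $1/2<r<1$. Choose $\lambda\in(0,\cos b)$ with $\cos a-\lambda\le\delta$. For a large $L$, define $\Jm:\mathbb R^{L+1}\to\mathbb R^L$ by
\[
(\Jm\uv)_1=u_1+\sqrt{1-r^2}\,u_0,\qquad(\Jm\uv)_x=u_x+ru_{x-1},
\]
where $2\le x\le L$. Deleting the column of $u_0$ leaves the identity plus $r$ times a shift. Hence the $L$ singular values of $\Jm$ are at least $1-r$, and clearly $\|\Jm\|\le2$. The nonnegative matrix
\[
\Mm=\begin{pmatrix}\cos a\,\Id&\kappa\Jm^T\\ \kappa\Jm&\lambda\Id\end{pmatrix}
\]
therefore has norm less than one. Sample all coordinates except $u_1,\dots,u_L$.

The kernel of $\Jm$ is spanned by the vector with $f_0=1$ and $f_x=-\sqrt{1-r^2}\,(-r)^{x-1}$ for $x\ge1$. Extended by zero, it is an eigenvector $\fv$ of $\Mm$ with eigenvalue $\cos a$. Its only nonzero sample is $f_0$, and $\|\fv\|^2\le2$. Thus every $\xv\in\Sc^\perp$ has at least half of its squared norm orthogonal to $\fv$.

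Each singular value $s$ of $\Jm$ gives a $2\times2$ block of $\Mm$ whose lower eigenvalue is at most $\lambda<\cos b$. The corresponding unit eigenvector has first component of modulus $\sin\varphi$, where $0<\varphi<\pi/4$ and
\[
\tan2\varphi=2\kappa s/(\cos a-\lambda)\ge8c.
\]
As $8c\le1/5$, we get $\sin\varphi\ge\frac12\sin2\varphi\ge3c$. Consequently, $\|(\Id-\Tm_b(\Mm))\xv\|\ge2c\|\xv\|$ on $\Sc^\perp$, which implies~\eqref{eq:both}.

Let $\Zc$ consist of the coordinates $u_x$ with $x>N$. Then $\|\fv|_\Zc\|^2=r^{2N}-r^{2L}$. For large $L$, Lemma~\ref{lem:graph} gives $E_N\ge r^N/2$. It remains to use $r\ge e^{-2(1-r)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix $\theta$, $\gamma$, and a number $0<\mu<\pi(1-\gamma)^2\delta/2$. For $\eps=\exp(-\mu N/\log N)$ we have $\Lambda\log\Lambda=(\mu+o(1))N$ and $\Lambda=o(N)$. Hence~\eqref{eq:N} holds for large $N$, and Theorem~\ref{thm:upper} gives $E_N\le\eps$. Since $\gamma$ can be arbitrarily small, the lower limit in~\eqref{eq:main} is at least $\pi\delta/2$. Theorem~\ref{thm:lower} bounds the upper limit by the same number.

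If $\eps\le\eps_0c$ and $\eps_0$ is small enough, then $\Lambda\le3\log(1/\eps)$. The upper bound in~\eqref{eq:uniform} follows from~\eqref{eq:N} with $\gamma=1/2$. For the lower bound, note that $E_N$ is nonincreasing in $N$ and nondecreasing in $\theta$. Thus~\eqref{eq:main} at $\theta=\pi/4$ gives $N(\eps)\ge C^{-1}\log(1/\eps)\log\log(1/\eps)$ for all $\theta\ge\pi/4$. If $c>(1-\cos a)/40$, this suffices. Otherwise, Theorem~\ref{thm:angle} also gives $N(\eps)\ge C^{-1}c^{-1}\log(1/\eps)$, and we average the two bounds.\hfill$\square$

\section{Iterative Reconstruction Algorithm}

Theorem~\ref{thm:upper} minimizes the radius and does not limit the number of vectors propagated in parallel. When individual products with $\Am$ are counted, the same filter can be used in a Newton--Schulz iteration with increasing precision.

\begin{proposition}\label{prop:iter}
Fix $0<a<b<\pi$ and $\theta\in(0,\pi/2)$. Under~\eqref{eq:stable}, a linear sample consistent method recovers every $\fv\in\Tc_a$ with relative error at most $\eps$ using
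\[
O\bigl(\log(1/\eps)(\log\log(1/\eps))^2\bigr),\quad\eps\to0,
\]
products of $\Am$ with a vector. The constant depends only on $a,b,\theta$.
\end{proposition}
\begin{proof}
Put $\mu=c^2/2$ and $\Lambda=\log(3/(\mu\eps))$. Let $\Pm=p(\arccos\Am)$, with $p$ from Lemma~\ref{lem:filter} for $\gamma=1/2$. By~\eqref{eq:dual}, the operator $\Km=(\Sm^\perp\Pm)|_{\Sc^\perp}$ satisfies $\mu\Id\le\Km\le\Id$.

Set $e_j=2^{-2^j-1}$, so that $e_0=1/4$ and $e_{j+1}=2e_j^2$. By~\eqref{eq:speed}, a truncation $\Pm^{(j)}$ of the Chebyshev series at degree $O(2^j\log\Lambda)$ satisfies $\|\Pm^{(j)}-\Pm\|\le\mu e_j^2/4$. Put $\Km_j=(\Sm^\perp\Pm^{(j)})|_{\Sc^\perp}$, and define
\[
\Xm_0=\sum_{0\le l<4/\mu}(\Id-\Km_0)^l,\qquad\Xm_{j+1}=\Xm_j(2\Id-\Km_j\Xm_j).
\]
Since $\|\Id-\Km_0\|\le1-\mu/2$, we have $\|\Id-\Km\Xm_0\|\le\exp(-2)+1/32<e_0$. Suppose that $\|\Id-\Km\Xm_j\|\le e_j$. Then $\|\Km\Xm_j\|\le2$ and $\|\Xm_j\|\le2/\mu$. The identity
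\[
\Id-\Km\Xm_{j+1}=(\Id-\Km\Xm_j)^2+\Km\Xm_j(\Km_j-\Km)\Xm_j
\]
gives $\|\Id-\Km\Xm_{j+1}\|\le e_{j+1}$.

Take $J=\lceil\log_2(2\Lambda)\rceil$, so that $e_J\le e^{-\Lambda}$, and return $\hat\fv=\Sm\fv-\Xm_J\Sm^\perp\Pm^{(J)}\Sm\fv$. Then
\begin{multline*}
\fv-\hat\fv=\Km^{-1}\Sm^\perp\Pm\fv+(\Xm_J-\Km^{-1})\Sm^\perp\Pm\Sm\fv\\
+\Xm_J\Sm^\perp(\Pm^{(J)}-\Pm)\Sm\fv.
\end{multline*}
For $\fv\in\Tc_a$, each term has norm at most $e^{-\Lambda}\|\fv\|/\mu=\eps\|\fv\|/3$.

The operators $\Xm_j$ are applied recursively and never formed. Their costs satisfy $W_0=O(\log\Lambda)$ and $W_{j+1}=2W_j+O(2^j\log\Lambda)$. Thus the total cost is $O(J2^J\log\Lambda)=O(\Lambda\log^2\Lambda)$.
\end{proof}

\section{Conclusion}
For bands $0<a<b<\pi/2$ and any fixed sampling angle in $(0,\pi/2)$, the worst-case error of local reconstruction on weighted graphs is $\exp(-(\pi/2+o(1))(b-a)N/\log N)$. A linear frame-less method attains this rate, and neither nonlinearity nor knowledge of the eigenvectors improves the leading constant.

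The examples behind the lower bound depend on $N$ and use widely varying weights. We do not know whether the logarithm is needed on unweighted graphs of bounded degree. It also remains open whether the extra factor $\log\log(1/\eps)$ in Proposition~\ref{prop:iter} can be removed.

\appendix[Radial signals on a binary tree]
Let $U_l$ be the Chebyshev polynomials of the second kind, so that $U_{-1}=0$, $U_0=1$, $U_{l+1}(x)=2xU_l(x)-U_{l-1}(x)$, and $U_l(\cos t)=\sin((l+1)t)/\sin t$. For $d\ge1$ and $0<\lambda_*<1$, put
\[
h=\frac{\lambda_*}{2\cos(\pi/(d+2))}.
\]
Let $\Am_\Gamma$ be $h/\sqrt2$ times the adjacency matrix of the complete binary tree of depth $d$. At each vertex of height $l$ above the leaves, let $\uv(\lambda)$ equal $2^{(l-d)/2}U_l(\lambda/(2h))$. The recurrence shows that $(\lambda\Id-\Am_\Gamma)\uv(\lambda)$ vanishes away from the root. At the root it equals
\[
q(\lambda)=h\,U_{d+1}(\lambda/(2h)).
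\]
The sine formula gives $q(\lambda_*)=0$ and shows that $\uv(\lambda_*)$ is positive. A positive eigenvector of a nonnegative symmetric matrix corresponds to its norm, so $\|\Am_\Gamma\|=\lambda_*$.

Finally, $|U_l(x)|\le(2|x|+1)^l$ for complex $x$. When $d=O(\log N)$ and $\lambda_*$ is bounded away from zero, this bounds $\|\uv(\lambda)\|$ and $|q(\lambda)|$ by $N^{O(1)}$ on $|\lambda|\le2$.

\begin{thebibliography}{99}
\bibitem{KGMT} A.~Knyazev, A.~Gadde, H.~Mansour, and D.~Tian, ``Guided signal reconstruction theory,'' arXiv:1702.00852, 2017.
\bibitem{HT} H.~D. Helms and J.~B. Thomas, ``Truncation error of sampling-theorem expansions,'' \emph{Proc. IRE}, vol.~50, 1962.
\bibitem{MXZ} C.~A. Micchelli, Y.~Xu, and H.~Zhang, ``Optimal learning of bandlimited functions from localized sampling,'' \emph{J. Complexity}, vol.~25, 2009.
\bibitem{HZ} W.~Huang and H.~Zhang, ``Sharp rates for optimal recovery of bandlimited functions from localized oversampling,'' arXiv:2611.11461, 2026.
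\bibitem{Pes} I.~Pesenson, ``Sampling in Paley--Wiener spaces on combinatorial graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~360, 2008.
\bibitem{Nar} S.~K. Narang, A.~Gadde, E.~Sanou, and A.~Ortega, ``Localized iterative methods for interpolation in graph structured data,'' in \emph{Proc. IEEE GlobalSIP}, 2013.
\bibitem{Puy} G.~Puy, N.~Tremblay, R.~Gribonval, and P.~Vandergheynst, ``Random sampling of bandlimited signals on graphs,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~44, 2018.
\bibitem{CJS} C.~Cheng, Y.~Jiang, and Q.~Sun, ``Spatially distributed sampling and reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~47, 2019.
\bibitem{TM} H.~Takahasi and M.~Mori, ``Double exponential formulas for numerical integration,'' \emph{Publ. RIMS Kyoto Univ.}, vol.~9, 1974.
\bibitem{CKS} A.~M. Childs, R.~Kothari, and R.~D. Somma, ``Quantum algorithm for systems of linear equations with exponentially improved dependence on precision,'' \emph{SIAM J. Comput.}, vol.~46, 2017.
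\bibitem{LR} E.~H. Lieb and D.~W. Robinson, ``The finite group velocity of quantum spin systems,'' \emph{Comm. Math. Phys.}, vol.~28, 1972.
\bibitem{BJY} A.~Belovs, S.~Jeffery, and D.~Yolcu, ``Taming quantum time complexity,'' \emph{Quantum}, vol.~8, 2024.
\bibitem{Low} G.~H. Low, ``Multivariate quantum signal processing,'' arXiv:2610.01125, 2026.
\bibitem{Kah} W.~Kahan, ``Spectra of nearly Hermitian matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~48, 1975.
\bibitem{FK} P.~J. S.~G. Ferreira and A.~Kempf, ``Superoscillations: Faster than the Nyquist rate,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.
\bibitem{BL} Y.~Bilu and N.~Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol.~26, 2006.
\bibitem{DK} C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, 1970.
\end{thebibliography}

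\end{document}
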